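# Approximation schemes for string comparison with relaxed block constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the comparison of two strings by disjoint blocks that may be permuted freely, with a bound on the number of blocks or on their minimum length. We show that relaxing this bound by a factor depending only on $\varepsilon$ makes the optimum approximable within $1-\varepsilon$. For blocks that are alignments with arbitrary nonnegative scores, a randomized polynomial algorithm attains $1-\varepsilon$ times the best score of $p$ blocks using $(1/\varepsilon)^{O(\log(1/\varepsilon))}p$ blocks. This covers block moves combined with Levenshtein errors. For the problem *maximum common characters in blocks* over an arbitrary 0–1 match matrix, a relaxation polynomial in $1/\varepsilon$ suffices. For exact common substrings, dividing the minimum length by $O(1/\varepsilon)$ suffices, in expectation and in linear time, and improving this order is NP-hard. All guarantees hold relative to the natural linear relaxation.

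*Keywords:* Approximate string matching; Block edits; Block moves; Linear programming; Bicriteria approximation

## 1. Introduction

Two records of the same object often differ in two ways at once: whole segments appear in another order, and the segments contain errors. Ritt et al. (2009) measure the similarity of such strings by the problem *maximum common characters in blocks* (MCCB), which asks for disjoint common substrings of length at least $k$ and maximum total length. They prove it NP-complete and solve it by integer programming. In their experiments the linear relaxation is remarkably tight. We ask how much of this tractability holds for every input, and whether it survives errors inside the blocks.

Let $s,t$ be strings, let $n=|s|+|t|$, and let $a_{ij}\ge0$ be the score for aligning position $i$ of $s$ with position $j$ of $t$. A *block* is a nonempty set
$$e=\{(i_1,j_1),\dots,(i_r,j_r)\},\qquad i_1<\dots<i_r,\quad j_1<\dots<j_r .$$
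It occupies the intervals $I_e=[i_1,i_r]$ and $J_e=[j_1,j_r]$, and its score is $a(e)=\sum_{(i,j)\in e}a_{ij}$. A *packing* is a set of blocks whose intervals are pairwise disjoint in $s$ and pairwise disjoint in $t$. The general problem is *block alignment*:

**Instance** A nonnegative rational matrix $A=[a_{ij}]$ and an integer $p\ge1$.

**Solution** A packing of at most $p$ blocks.

**Objective** Maximize the total score.

If equal characters score 2 and different ones score 1, then $n$ minus the optimum is the least total Levenshtein distance obtainable by cutting each string into at most $p$ substrings and pairing them. This is the form of the block edit distance of Lopresti and Tomkins (1997) in which both strings are partitioned.

For a 0–1 matrix, call a block *diagonal* if it has the form $(i,j),(i+1,j+1),\dots$ and all its entries are 1. Let $\mathrm{OPT}_k$ be the best score of a packing of diagonal blocks of length at least $k$. For the matrix of equal characters this is MCCB. The integer programs of Ritt et al. accept any 0–1 matrix.

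The parameters $p$ and $k$ serve to exclude accidental short matches, so their precise values are a modeling choice. We show that a constant slack in them is enough for an approximation scheme. Table 1 summarizes the results.

**Table 1.** Factor by which the constraint is relaxed to reach $1-\varepsilon$ times the original optimum. The algorithms are randomized. The lower bounds are NP-hardness results; those on the length assume that the relaxed minimum length is at least 4.

| Blocks | Relaxed constraint | Sufficient | Necessary |
|---|---|---|---|
| Alignments, nonnegative scores | number | $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ | $\Omega(1/\varepsilon)$ |
| Diagonal, any 0–1 matrix | number or length | $(1/\varepsilon)^{O(1)}$ | $\Omega(1/\varepsilon)$ |
| Common substrings | length | $O(1/\varepsilon)$, in linear time | $\Omega(1/\varepsilon)$ |

The main result is Theorem 3. It rounds any fractional packing while preserving the probability of every aligned pair up to a factor $1-\varepsilon$. Rounding the pairs alone is an ordinary bipartite matching problem. The difficulty is to make neighboring pairs take the same decision, so that the blocks do not fall apart, and to do so with a bound independent of their lengths.

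## 2. Related work

Lopresti and Tomkins (1997) show that block edit distance is NP-complete when the blocks must be disjoint in both strings. Alıcıoğlu and Alkan (2023) give a heuristic for block moves with character edits inside the blocks. When a move costs the same as a character edit, logarithmic approximations are known (Cormode and Muthukrishnan, 2007; Gańczorz et al., 2018). These do not control the two kinds of operation separately, since every error may start a new block.

Selecting disjoint local alignments is a packing problem for pairs of intervals. Bafna et al. (1996) obtain ratio 3.25 for a restricted class, and the ratio 4 of Bar-Yehuda et al. (2006) applies to MCCB. Dudek et al. (2017) obtain ratio $2+\varepsilon$ for the related problem of preserving adjacencies. These algorithms relax no constraint and are therefore not directly comparable with ours. We know of no earlier approximation scheme, even a bicriteria one, for the problems in Table 1.

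Several of our tools are known:

- Halving degrees along alternating paths goes back to Gabow (1976). Sampling and halving are used to round matchings by Fischer (2020), Wajc (2020) and Bhattacharya et al. (2023). Our addition is to make the halving consistent along blocks, for which we use min-wise hashing (Broder, 1997).
- Section 6 combines the truncated Gale–Shapley algorithm of Floréen et al. (2010) with the proposal levels of Kavitha (2014). It needs a bound on the effect of one input change. Yoshida and Zhang (2025) obtain $\Delta^{O(1/\varepsilon)}$ for approximate matchings in general graphs of degree $\Delta$. We prove a polynomial bound for a given bipartition.
- Section 7 is a form of content-defined chunking. It uses local extrema as in Bjørner et al. (2010) and treats periodic regions separately as in Kempa and Kociumaka (2019); see also Berger (2025).

Section 3 proves the lower bounds, and Section 4 introduces the linear programs. Sections 5, 6 and 7 treat the three rows of Table 1.

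## 3. Hardness of the relaxed problems

An instance of three-dimensional matching has sets $E_1,E_2,E_3$ of size $q$ and $m$ triples in $E_1\times E_2\times E_3$. By Petrank (1994), there are constants $B$ and $\gamma>0$ for which the following is NP-hard. Given an instance with each element in at most $B$ triples, distinguish whether it has $q$ disjoint triples (*yes*) or at most $(1-\gamma)q$ (*no*). We may assume that every element occurs, so $q\le m\le Bq$.

**Theorem 1.** *There is $c>0$ such that, for all fixed integers $k\ge h\ge4$, it is NP-hard to find a packing of common substrings of length at least $h$ with score at least $(1-ch/k)\,\mathrm{OPT}_k$.*

**Proof.** We first build a labeling problem similar to the timetables of Even et al. (1976). Let $E_4$ be a copy of $E_2$, and extend each triple by the copy of its second element. Create a vertex for every element. For each triple $\tau$, add a cycle $\tau_1\tau_2\tau_3\tau_4$ in which $\tau_i\tau_{i+1}$ has weight 3 for odd $i$ and weight 2 for even $i$. Join $\tau_i$ to the $i$th element of $\tau$ by an edge of weight 1. The graph is bipartite, and we call its sides left and right.

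Every vertex has a list with as many entries as its degree:

- each $\tau_i$ has the list $0,1,2$;
- an element of $E_1\cup E_3$ has one entry 1 and all others 0;
- an element of $E_2\cup E_4$ has one entry 0 and all others 1.

The single entry of an element is called *special*. In a *labeling*, each vertex distributes its list bijectively over its edges. An edge is *correct* if its two labels add up to its weight. The list entries and the weights both have total $14m$.

Suppose that all eight edges of $\tau$ are correct. Each $\tau_i$ puts its 2 on a cycle edge, and no edge receives two of them. So either every $\tau_i$ puts it on $\tau_{i-1}\tau_i$, or every $\tau_i$ puts it on $\tau_i\tau_{i+1}$. The remaining labels are then forced. In the first case $\tau$ receives the special entries of all four of its elements, and in the second case of none.

A yes-instance therefore has a labeling with all edges correct. In any labeling, $q$ different triples receive the special entries of $E_1$, and those with eight correct edges are pairwise disjoint. Hence every labeling of a no-instance has at least $\gamma q$ incorrect edges.

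Put $\ell=\lfloor(h-1)/3\rfloor\ge h/6$. The alphabet consists of the vertices, a symbol $\bullet$, and one private separator for each string. Each string is a list of words joined by its separator.

- For each edge $uv$ of weight $w$, with $u$ on the left, $s$ has the word $u^k\bullet^{w\ell}v^k$.
- For each entry $\lambda$ of a left vertex $u$, $t$ has the word $u^k\bullet^{\lambda\ell}$.
- For each entry $\lambda$ of a right vertex $v$, $t$ has the word $\bullet^{\lambda\ell}v^k$.

The string $s$ has $N=16mk+14m\ell\le21mk$ symbols other than separators. A correct labeling cuts its words into exactly the words of $t$, so $\mathrm{OPT}_k=N$ for a yes-instance.

Now take any packing with lengths at least $h$. Runs of $\bullet$ are shorter than $h$, so a block containing $\bullet$ reads $u^i\bullet^j$ or $\bullet^jv^i$ with $i,j\ge1$. It crosses a boundary between a vertex symbol and $\bullet$ in each string, and no two blocks cross the same boundary. These blocks thus assign list entries injectively to incident edges. Complete this assignment to a labeling.

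An edge of weight $w$ with labels $\lambda,\lambda'$ leaves at least $\ell\max(0,w-\lambda-\lambda')$ symbols uncovered. The integers $w-\lambda-\lambda'$ sum to zero, so their positive parts sum to at least half the number of incorrect edges. For a no-instance the score is therefore at most
$$N-\frac{\ell\gamma q}{2}\le\Bigl(1-\frac{\gamma h}{252Bk}\Bigr)N.\qquad\square$$

**Theorem 2.** *There is $c>0$ such that the following is NP-hard for each fixed $0<\varepsilon\le c$. Given a 0–1 matrix and $p$, find a packing of at most $(c/\varepsilon)p$ blocks with at least $1-\varepsilon$ times the best score of $p$ blocks. This also holds if all blocks must be diagonal.*

**Proof.** Put $W=\lfloor\gamma/(36B\varepsilon)\rfloor$, which is at least 2 for small $c$. Each element has one position in $s$ and one in $t$. Each triple $\tau$ has a segment $S_\tau$ in $s$ and a segment $T_\tau$ in $t$. Both are indexed lexicographically by $(w,r)$, with $1\le w\le W$ and $1\le r\le3$. The entries equal to 1 are:

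- $S_\tau(w,r)$ with $T_\tau(w,r)$ and, if $w<W$, with $T_\tau(w+1,r)$;
- the $s$-position of the $r$th element of $\tau$ with $T_\tau(1,r)$;
- $S_\tau(W,r)$ with the $t$-position of that element.

Each string has $N=3Wm+3q\le6WBq$ positions. Put $p=m+6q\le7Bq$. A yes-instance has $p$ diagonal blocks of total score $N$: shift the chosen triples by three positions, match their ends with their elements, and leave the other triples unshifted.

Consider a packing of score at least $(1-\varepsilon)N$ in a no-instance. Call a position matched if it belongs to a pair of score 1. All but $2\varepsilon N$ triples are *intact*, meaning that their $6W$ positions are matched. In an intact triple, the positions with a given $r$ are either all unshifted, or all shifted with both ends matched to the $r$th element. Call an intact triple *mixed* if both cases occur.

At least $q-\varepsilon N$ triples are matched to the $s$-position of an element of $E_1$. Those among them that are intact and not mixed are pairwise disjoint. So at least $\gamma q-3\varepsilon N\ge\gamma q/2$ triples are mixed.

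In a mixed triple, some indices $r$ and $r+1$ fall into different cases. For each $w<W$, the consecutive positions $S_\tau(w,r)$ and $S_\tau(w,r+1)$ then have partners with a matched position strictly between them. They cannot belong to one block, so a block ends at $S_\tau(w,r)$. The packing thus has at least $(W-1)\gamma q/2=\Omega(p/\varepsilon)$ blocks. $\square$

## 4. Linear programs

### 4.1. Formulations

A *fractional packing* assigns weights $x_e\ge0$ to blocks so that
$$\sum_{e:\,i\in I_e}x_e\le1\quad(1\le i\le|s|),\qquad \sum_{e:\,j\in J_e}x_e\le1\quad(1\le j\le|t|). \tag{1}$$
Write $|x|=\sum_e x_e$ and $a(x)=\sum_e a(e)x_e$.

The relaxation of block alignment maximizes $a(x)$ subject to (1) and $|x|\le p$. It suffices to keep one best block for each choice of first and last pair. These $O(n^4)$ blocks are found by dynamic programming, so the relaxation is solvable in polynomial time.

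For a 0–1 matrix, let $\mathrm{LP}_k$ be the maximum of $a(x)$ over fractional packings of diagonal blocks of length at least $k$. By path decomposition of flows, this is the value of the relaxed time-dependent formulation of Ritt et al.

The ratio $\mathrm{LP}_k/\mathrm{OPT}_k$ can reach 2. Take $k=3$, $s=\texttt{\#a\#b\#c\#d\#}$ and $t=\texttt{\#c\#a\#d\#b\#}$. The four admissible blocks overlap pairwise, but weight $1/2$ on each is feasible.

### 4.2. Representation by bands

A *band* $b$ is an increasing continuous bijection $\varphi_b:I_b\to J_b$ between bounded intervals on two real lines, one for $s$ and one for $t$. Intervals may be open, half-open, closed or single points. A *sub-band* is a restriction to a subinterval. For $u\in I_b$, the pair $(b,u)$ is an *edge*, incident to the points $u$ and $\varphi_b(u)$. The *load* of a point is the number of incident edges, and the load of a family of bands is the largest load of a point.

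A block becomes a band by linear interpolation between its pairs. A family of sub-bands of blocks with load 1 yields a packing: from each sub-band, keep the pairs of the original block that it contains. Since blocks have integer endpoints, (1) holds at all real points.

**Proposition 1.** *Let $0<\eta\le1/16$, and let $D$ be the least power of two with $D\ge\eta^{-3}$. From a fractional packing with $|x|\le p$, where $p\ge1$, one can draw a family of at most $24D^2p/\eta$ sub-bands with load at most $D$, such that each edge $(e,u)$ has at least $(1-4\eta)Dx_e$ copies in expectation.*

**Proof.** For each block $e$, perform $D$ independent trials, each creating a copy of its band with probability $(1-\eta)x_e$. If the number $N_0$ of copies exceeds $2Dp/\eta$, return the empty family. Otherwise delete all edges incident to a point of load greater than $D$.

Condition on the success of one trial. By Markov's inequality, there are too many copies with probability at most $\eta$. The number of other copies at a given point has mean at most $(1-\eta)D$ and variance at most $D$. By Chebyshev's inequality, it reaches $D$ with probability at most $1/(\eta^2D)\le\eta$. So each edge of the copy survives with probability at least $1-3\eta$, which gives the expectation.

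Loads change only at the at most $4N_0$ endpoints of the sampled intervals. Every maximal surviving sub-band therefore ends at such a point $z$ on one of the lines. It contains $z$, or all points just left of $z$, or all points just right of $z$. At most $3D$ sub-bands can do so for a given $z$, so there are at most $12DN_0$ in total. $\square$

## 5. Rounding with arbitrary scores

We reduce the load to 1 by repeated halving. The natural way to halve is to take alternate edges along paths and cycles. However, a path may visit the same band many times, so attaching random choices to single bands does not break its symmetry. We attach them to *words* of bands instead.

**Proposition 2.** *Let $N$ bands have load at most $2D$, and let $D,H$ be positive integers. One can draw a family of at most $17HN$ sub-bands with load at most $D$ that retains each edge with probability at least $\frac12(1-4/H)$.*

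**Proof.** Color the bands with $2D$ colors so that equal colors have disjoint intervals in $s$, and merge the colors in pairs into $D$ classes. Do the same, separately, for $t$.

Define a bipartite multigraph $\Gamma$ whose vertices consist of a point on one of the lines and a class for that line. The edge $(b,u)$ joins $u$ and $\varphi_b(u)$, each taken with the corresponding class of $b$. Every vertex has degree at most two, and two edges at a vertex belong to different bands. A matching of $\Gamma$ has load at most $D$.

*The word of an edge.* Traverse an edge $f$ from $s$ to $t$, and extend this walk in both directions, always continuing along the other edge at a vertex. Write the letter $b$ for a traversal of band $b$ from $s$ to $t$, and $b^{-1}$ for the opposite traversal. If the walk stops, pad it with new letters $*_1,*_2,\dots$ on the right, or $\dots,*_2^{-1},*_1^{-1}$ on the left.

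This gives a word $\dots W_{-1}W_0W_1\dots$ with $f$ at position 0. No two consecutive letters are mutually inverse. Reversing the walk inverts the word, that is, reverses it and inverts each letter.

Let $w_i=W_i\cdots W_{i+H-1}$. We claim that
$$w_i\ne w_{i'}^{-1}\qquad\text{whenever }|i-i'|\le H. \tag{2}$$
Otherwise assume $i\le i'$ and put $\sigma=i+i'+H-1$. Then $W_y=W_{\sigma-y}^{-1}$ for $i\le y\le i+H-1$. This range contains $y=\lfloor\sigma/2\rfloor$. So a letter is its own inverse or the inverse of its successor, a contradiction.

*The decision.* The *type* of a word $w$ is $\{w,w^{-1}\}$. Consider the $H$ windows $w_{1-H},\dots,w_0$ containing $f$. For each type occurring $\mu$ times among them, give $f$ the *tokens* $(\text{type},1),\dots,(\text{type},\mu)$. Thus $f$ has $H$ tokens, and adjacent edges share at least $H-1$.

Choose a uniformly random order of all tokens. Independently, choose a uniformly random representative of every type. Each edge selects its smallest token. It then directs itself along the walk so that its windows of the selected type read as the representative. By (2), this direction is well defined.

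Retain $f$ if it is directed from $s$ to $t$ and its at most two neighbors select the same token as $f$.

By (2), adjacent edges that select the same token take the same direction along the walk. One of them then runs from $t$ to $s$, so the retained edges form a matching. Adjacent edges select different tokens with probability at most $2/(H+1)$. Given the order of the tokens, each direction of $f$ has probability $1/2$. This proves the probability bound.

*The number of sub-bands.* Fix the random choices. The decision for $f$ depends only on $W_{-H},\dots,W_H$. Call a vertex *critical* if its point is an endpoint of a band of its class. There are at most $4N$ critical vertices. Call an edge *exceptional* if one of its ends is within distance $H$ of a critical vertex. There are at most $8(H+1)N$ exceptional edges.

If $(b,u)$ is not exceptional, a small change of $u$ moves all vertices within distance $H$ continuously and preserves the bands incident to each. The decision is therefore constant between consecutive exceptional edges of a band. A band with $m$ exceptional edges retains at most $m+1$ intervals. The total is at most $8(H+1)N+N\le17HN$. $\square$

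We can now prove the main result.

**Theorem 3.** *For $0<\varepsilon\le1/2$ there is $C(\varepsilon)=(1/\varepsilon)^{O(\log(1/\varepsilon))}$ with the following property. Given a fractional packing with $|x|\le p$, where $p\ge1$, a randomized algorithm returns a packing of at most $C(\varepsilon)p$ blocks. Each is a consecutive part of a block in the support of $x$, and for every pair $(i,j)$,*
$$\Pr[(i,j)\text{ belongs to the packing}]\ge(1-\varepsilon)\sum_{e\ni(i,j)}x_e .$$
*The time is polynomial in the input size and $C(\varepsilon)$.*

**Proof.** Apply Proposition 1 with $\eta=\varepsilon/8$, and write $D=2^r$. Then apply Proposition 2 $r$ times with $H=\lceil8r/\varepsilon\rceil$ and fresh randomness. The final load is at most 1. The number of sub-bands is at most $(24D^2/\eta)(17H)^rp$, and $r=O(\log(1/\varepsilon))$.

The expected number of surviving copies of an edge $(e,u)$ is at least
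$$(1-\varepsilon/2)Dx_e\cdot2^{-r}(1-4/H)^r\ge(1-\varepsilon)x_e .$$
At most one edge survives at the point $i$. Summing over the blocks containing $(i,j)$ therefore gives the probability bound.

In each round we find the exceptional edges by walking from the critical vertices. We then evaluate the decision at these edges and at one point of each remaining interval. Every endpoint arises from an integer by $O(rH)$ affine maps with coefficients of $O(\log n)$ bits, so all computations are polynomial. $\square$

The proof uses only that bands are monotone. It also applies when reversed blocks are allowed.

**Corollary 1.** *For fixed $\varepsilon>0$, each of the following can be found in expected polynomial time. Here $C$ and $1/\delta$ are $(1/\varepsilon)^{O(\log(1/\varepsilon))}$.*

(a) *A packing of at most $Cp$ blocks with at least $1-\varepsilon$ times the best score of $p$ blocks.*

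(b) *A pairing of partitions of $s$ and $t$ into at most $Cp$ substrings with total Levenshtein distance at most $d+\varepsilon n$, where $d$ is the optimum for $p$ substrings.*

(c) *For scores in $[0,1]$, a packing whose blocks span at least $\delta k$ positions in both strings, with score at least the optimum for span $k$ minus $\varepsilon n$.*

**Proof.** For (a), round an optimal fractional solution $x$ with parameter $\varepsilon/2$. Every packing scores at most $n\max a_{ij}\le n\,a(x)$. One run therefore reaches $(1-\varepsilon)a(x)$ with probability at least $\varepsilon/(2n)$, and we repeat until this happens.

For (b), use the scores 2 and 1 from Section 1. Extend the blocks to partitions, charging each unaligned character as an insertion or deletion.

For (c), we may assume $k\le n$. Solve the relaxation over blocks of span at least $k$. Its solution has $|x|\le n/k$, so we round it with $p=\lceil n/k\rceil\le2n/k$ and parameter $\varepsilon/4$. Deleting the blocks that span fewer than $\delta k$ positions in either string costs at most $2\delta C(\varepsilon/4)n$. Take $\delta=\varepsilon/(8C(\varepsilon/4))$ and repeat as before. $\square$

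## 6. A polynomial bound for 0–1 matrices

For diagonal blocks only the number of matched pairs matters. We can then replace all halving rounds by a single matching algorithm whose output changes little when its input does.

Consider the following proposal process. Each proposer $u$ has a list of $L$ entries. An entry is either blank or names a receiver and a rank, and the ranks at a receiver are distinct. After $\tau$ rounds, $u$ has used its first $q_u(\tau)$ entries. A used entry is *rejected* if it is blank or if a used entry of higher rank names the same receiver. Let $\rho_u(\tau)$ be the number of rejected entries of $u$, and set
$$q_u(0)=0,\qquad q_u(\tau+1)=\min\{L,\rho_u(\tau)+1\}. \tag{3}$$
Rejections are permanent, so only the last used entry of a proposer can be unrejected. The used, unrejected entries form a matching. We call $(q_u,\rho_u)$ the *state* of $u$.

**Proposition 3.** *Replacing one entry by a blank, or conversely, changes the states of at most $6T$ proposers after $T\ge1$ rounds.*

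**Proof.** Introduce an auxiliary process, marked by primes. In it the entry in question competes at its receiver, but always counts as rejected for its proposer. Compare this process with either of the two original ones.

For a fixed vector $q$, the auxiliary process rejects at least the same entries. Moreover, $\rho$ is nondecreasing in $q$. Induction using (3) gives $q'\ge q$ and $\rho'\ge\rho$ at all times.

In the original process, $\sum_u(q_u-\rho_u)$ is the number of receivers named so far. In the auxiliary process, at least these receivers have been named, and all but possibly one hold an unrejected entry. With $\Delta(\tau)=\sum_u(q'_u(\tau)-q_u(\tau))$, this and (3) give
$$\Delta(\tau+1)\le\sum_u\bigl(\rho'_u(\tau)-\rho_u(\tau)\bigr)\le\Delta(\tau)+1 .$$
Thus at most $T+(T+1)$ states differ at time $T$. The two comparisons together give $4T+2\le6T$. $\square$

**Theorem 4.** *Let $0<\varepsilon\le1/2$, and let $x$ be a fractional packing of diagonal blocks of a 0–1 matrix with $|x|\le p$, where $p\ge1$. In time polynomial in the input size and $1/\varepsilon$, one can draw a packing of $O(\varepsilon^{-16})p$ diagonal blocks with expected score at least $(1-\varepsilon)a(x)$.*

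**Proof.** Apply Proposition 1 with $\eta=\varepsilon/8$ and keep only integer points. We obtain $N=O(\varepsilon^{-7})p$ bands, each a translation. Their edges form a bipartite multigraph $G$ of degree at most $D=O(\varepsilon^{-3})$. Let $\nu$ be its matching number. By König's edge-coloring theorem, $\nu\ge|E(G)|/D$, so $\mathbb E\,\nu\ge(1-\varepsilon/2)a(x)$.

Number the bands, and color them with $D$ colors so that equal colors are disjoint in $s$. Put $K=\lceil4/\varepsilon\rceil$, $L=KD$ and $T=KLD$. Positions of $s$ propose and positions of $t$ receive.

The entries of $u$ are indexed lexicographically by a *level* $\kappa\in\{1,\dots,K\}$ and a color. If a band $b$ of that color contains $u$, the entry names $\varphi_b(u)$ with rank $(\kappa,b)$, compared lexicographically. Otherwise it is blank. Let $M$ be the matching after $T$ rounds.

*The size of $M$.* A proposer is *exhausted* if $\rho_u=L$, and *active* if it is neither matched nor exhausted. Isolated proposers are exhausted by time $T$. There are at most $D\nu$ other proposers, and they use at most $LD\nu$ entries. The number of active ones among them never increases, because the numbers of matched and of exhausted proposers never decrease. So at most $LD\nu/T=\nu/K$ proposers are active at time $T$.

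Give each proposer the weight $1-\lfloor\rho_u/D\rfloor/K$. Give a matched receiver the weight $\kappa/K$, where $\kappa$ is the level it holds, and an unmatched receiver the weight 0.

A proposer rejected throughout level $\kappa$ has named all its neighbors at that level. Hence the two weights on every edge of $G$ sum to at least 1. A matched pair has total weight $1+1/K$, and an exhausted proposer has weight 0. Therefore
$$\nu\le(1+1/K)|M|+\nu/K,$$
which gives $|M|\ge(1-2/K)\nu\ge(1-\varepsilon/2)\nu$.

*The number of blocks.* Regard proposers and receivers as elements of $\mathbb Z_{n+1}$, giving blank lists to the additional proposers. Form a shifted instance in which $u$ has the list of $u+1$, with every receiver decreased by one. It is isomorphic to the original instance, so the state of $u$ in it equals the original state of $u+1$.

Since bands are translations, the shifted instance also arises from the original by $2KN$ single changes. First blank the $K$ entries at the last position of each band. Then insert $K$ entries at the position preceding each band. Ranks remain distinct throughout. By Proposition 3, at most $12KTN$ positions $u$ have a state different from that of $u+1$.

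If $u$ is matched through $b$, is not the last position of $b$, and has the same state as $u+1$, then $u+1$ is also matched through $b$. Thus $M$ consists of at most $12KTN+N=O(\varepsilon^{-16})p$ diagonal blocks. $\square$

**Corollary 2.** *For every 0–1 matrix and $0<\varepsilon\le1/2$, a packing of diagonal blocks of length at least $\delta k$ with score at least $(1-\varepsilon)\mathrm{LP}_k$ can be found in expected polynomial time, where $\delta=\Omega(\varepsilon^{17})$. Moreover,*
$$\sum_{j=0}^{\lfloor\log_2n\rfloor}\bigl(\mathrm{LP}_{2^j}-\mathrm{OPT}_{2^j}\bigr)=O(n\log\log n).$$

**Proof.** If $\mathrm{LP}_k>0$, then $\mathrm{LP}_k\ge k$, so an optimal solution has $|x|\le p=\lceil\mathrm{LP}_k/k\rceil\le2\mathrm{LP}_k/k$. Apply Theorem 4 with parameter $\varepsilon/4$. Deleting the blocks shorter than $\delta k$ loses $O(\delta\varepsilon^{-16})\mathrm{LP}_k$, which is at most $\varepsilon\,\mathrm{LP}_k/4$ for a suitable $\delta$. Repeat as in Corollary 1.

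For the sum, take $\varepsilon=1/\log_2n$. For some integer $g=O(\log\log n)$ we obtain $\mathrm{OPT}_{2^j}\ge\mathrm{LP}_{2^{j+g}}-\varepsilon n$ for all $j$. The differences $\mathrm{LP}_{2^j}-\mathrm{LP}_{2^{j+g}}$ telescope to at most $gn$. $\square$

The second statement involves no relaxation of the threshold. For every input and fixed $\theta>0$, the additive integrality gap exceeds $\theta n$ for only $O(\log\log n)$ of the thresholds $1,2,4,\dots$.

## 7. Common substrings in linear time

For exact matches, each string can be cut into pieces on its own, and no linear program has to be solved.

**Theorem 5.** *Given $h\ge1$ and strings over a polynomially bounded integer alphabet, a randomized $O(n)$-time algorithm finds a packing of common substrings of length at least $h$. For every fractional packing $x$ of common substrings, its expected score is at least*
$$\sum_e x_e(|e|-24h).$$
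*In particular, it is at least $(1-24h/k)\mathrm{LP}_k$ for all $k$ simultaneously.*

**Proof.** The *window* of a position is the substring of length $3h$ starting there, if it fits. Call the position *periodic* if its window has a period smaller than $h$. We use two facts.

1. If two periodic positions are at distance at most $h$, then all positions between them are periodic with the same smallest period. Indeed, their windows overlap in at least $2h$ symbols, so the theorem of Fine and Wilf (1965) applies.
2. Two positions at distance less than $h$ with equal windows are both periodic.

*The algorithm.* Assign priorities to the distinct windows of both strings by one uniformly random order. A position is an *anchor* in either of two cases:

- it starts a maximal interval of periodic positions;
- all positions at distance less than $h$, including itself, have windows and are nonperiodic, and its priority is strictly the smallest among them.

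Anchors are at least $h$ apart. Cut before every anchor. Between an anchor $i$ and the next anchor $i'$, or the position $i'$ just past the end of the string, make those of the following cuts that are at most $i'-h$:

- If $i$ is nonperiodic, use $i+h,i+2h,\dots$.
- If $i$ is periodic with smallest period $\pi$, start at the first position $c_0\ge i+h$ where the lexicographically least rotation of the period begins. Continue in steps of $\pi\lceil h/\pi\rceil$. Both this step and $c_0-i$ are smaller than $2h$.

The text from the first anchor onward is thereby divided into *pieces* with lengths in $[h,3h)$. Pair as many equal pieces of $s$ and $t$ as possible.

*One common substring.* Fix a block $e$ of length $m>24h$, and number its positions $0,\dots,m-1$ in both strings. Positions in $[h,m-4h]$ have the same anchor status in both. Let $y_0$ be the first anchor in this range, or $m-4h$ if there is none.

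The interval $[h,y_0)$ consists of periodic positions $[h,y_1)$ followed by nonperiodic positions $[y_1,y_0)$, where either part may be empty. The number $y_1$ does not depend on the priorities.

From $y_0$ to $m-5h$ the cuts coincide in the two strings. This gives equal pieces of total length at least $m-8h-y_0$.

In $[3h,y_1-h]$ both strings are cut at the least rotation of the same period, in equal steps, although possibly out of phase. All pieces between these cuts are the same word. In each string they cover at least $y_1-8h$ symbols.

Hence equal pieces of total length at least $m-16h-(y_0-y_1)$ can be paired inside the two occurrences of $e$.

*The distance to the first anchor.* Suppose $y_0-y_1\ge2qh$, with $q\ge2$. Divide the first $2qh$ positions from $y_1$ into $2q$ groups of size $h$, and let $\mu_1,\dots,\mu_{2q}$ be their minimum priorities.

No interior group satisfies $\mu_j\le\min(\mu_{j-1},\mu_{j+1})$, since by fact 2 it would contain an anchor. So either $\mu_1<\dots<\mu_q$ or $\mu_{q+1}>\dots>\mu_{2q}$.

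Expose the $q$ groups of either event in the required order of decreasing minima. The first has $h$ distinct windows, and each later one adds at most $h$. Given the relative order of the earlier windows, a group supplies a new minimum with probability at most $1/2$. Thus
$$\Pr[y_0-y_1\ge2qh]\le2^{2-q},\qquad\mathbb E(y_0-y_1)\le8h .$$

*Summation.* For a word $w$, let $c_e(w)$ be the smaller of the numbers of pieces equal to $w$ inside $I_e$ and inside $J_e$. We have shown $\mathbb E\sum_w|w|c_e(w)\ge|e|-24h$, and this is trivial for shorter blocks. By (1), $\sum_ex_ec_e(w)$ is at most the number of pieces equal to $w$ in either string. It is therefore at most the number that the algorithm pairs. Summing over $w$ proves the score bound.

*Running time.* A suffix array with longest common prefixes names the windows in linear time. To find the periodic positions, compute for each multiple $b$ of $h$ the smallest period of the $2h$ symbols starting at $b$, and extend it by up to $h$ symbols in both directions. By the theorem of Fine and Wilf, this settles all positions in $(b-h,b]$ in $O(h)$ time. Sliding minima give the remaining anchors, each least rotation costs $O(h)$, and radix sorting groups the pieces. $\square$

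Together, Theorems 1 and 5 show that for $k\ge h\ge4$ the unavoidable relative loss is $\Theta(h/k)$, unless NP has randomized polynomial algorithms.

## 8. Conclusions

We have shown that string comparison with block moves admits approximation schemes once the number or the length of the blocks is relaxed by a constant factor. With the number of blocks relaxed, this holds for arbitrary nonnegative scores and for errors inside the blocks. For exact common substrings, we determined the trade-off between minimum length and score up to a constant factor, and attained it in linear time.

Three questions remain open. The first is the true number of blocks needed for arbitrary scores, where our bounds are $\Omega(1/\varepsilon)$ and $(1/\varepsilon)^{O(\log(1/\varepsilon))}$. The second concerns the distance in Corollary 1(b): its error $\varepsilon n$ is additive, so the guarantee is weak when character errors are rare. The third is the worst-case ratio $\mathrm{LP}_k/\mathrm{OPT}_k$ at an unrelaxed threshold, which can reach 2 but which we have not determined.
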